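# Repeated Passes of the Perceptron: Sharp Risk Bounds on Non-Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test error of the Perceptron after $k$ passes over $n$ i.i.d. examples that need not be linearly separable. Its classical guarantees cover a single pass, or a run to convergence on separable data, and leave open how quickly it can overfit in between. We determine the worst-case expected error up to universal constants. Suppose that some vector of norm at most $B$ has hinge risk at most $L$, and let $k\le n$. The voted Perceptron has worst-case error of order $\min\{1,\,kL+B^2/n\}$, whether the examples are visited cyclically, reshuffled, or sampled with replacement. Under sampling with replacement, the final weight vector has worst-case error of order
$$\min\Big\{1,\ kL+\frac{B^2}{n}+B^2\sqrt{\frac{L}{kn}}+\frac{B^3}{kn}\Big\}.$$
This identifies the best number of passes. It also shows that early stopping cannot, in general, make the final vector as accurate as the one-pass vote.

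## 1 Introduction

The Perceptron (Rosenblatt, 1958) learns a linear classifier by adding each misclassified example to its weight vector. In applications the data are rarely separable, so the algorithm is stopped after a chosen number of passes. One then predicts with the final weight vector, or with a vote over all the iterates (Freund and Schapire, 1999).

This paper studies how the test error depends on the number of passes. Formally, write a labeled example $(X,Y)$ as $Z=YX$. Let $Z_1,\dots,Z_n$ be i.i.d. from a distribution $P$ on the unit ball of a Euclidean space of arbitrary dimension. The Perceptron takes $T=kn$ steps on this sample and produces $W_1,\dots,W_T$. For a fresh $Z\sim P$, the errors of a vector $w$ and of the vote are
$$r(w)=P\{\langle w,Z\rangle\le0\},\qquad r_{\rm vote}=P\Big\{\sum_{t=1}^T\mathbb 1\{\langle W_t,Z\rangle\le0\}\ge T/2\Big\}.$$
We take the worst case over the class
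$$\mathcal P(B,L)=\big\{P:\ \mathbb E(1-\langle u,Z\rangle)_+\le L\ \text{ for some }u\text{ with }\|u\|\le B\big\}.$$
The case $L=0$ is separability with margin $1/B$.

Two regimes are well understood. After one pass, online-to-batch conversion gives $\mathbb E\,r_{\rm vote}=O(L+B^2/n)$. If $L=0$ and the algorithm is run to convergence, the final vector has expected error $O(B^2/n)$ (Vapnik and Chervonenkis, 1974).

Neither result covers several passes over non-separable data. Freund and Schapire (1999) ran their algorithm for many passes, but their bound for the vote covers only the first. Cotter et al. (2012) noted the same restriction and warned that with more passes the Perceptron "might begin to overfit uncontrollably". We determine how much it can overfit.

### 1.1 Our approach: deleting steps without an update

A step without an update can be deleted without changing the later weight vectors. We use this fact twice. Deleting all visits to one example compares the test error with the training error. Deleting a single step compares the law of $W_t$ with that of $W_{t-1}$, which turns bounds on windows of steps into a bound on the last step.

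Our contributions are:

1. For the vote, the worst-case error is of order $\min\{1,kL+B^2/n\}$ under all three standard schedules. Each pass can add a constant multiple of $L$ to the error, even for constant $B$ and arbitrarily large $n$.
2. For the final vector under sampling with replacement, we give matching upper and lower bounds in all four parameters $n,k,B,L$, with no logarithmic gap.
3. We find the best number of passes for the final vector. The resulting error can exceed that of the one-pass vote by a factor of order $B^{2/3}$.

### 1.2 Outline

Section 2 describes the algorithm, a leave-one-out bound and related work. Sections 3 and 4 treat the vote and the final vector, respectively. Section 5 concludes, and the proofs are in the Appendix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 2 The Perceptron with repeated passes

### 2.1 Algorithmic structure

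**Algorithm 1.** The input is a sample $Z_1,\dots,Z_n$, an integer $k\ge1$ and a schedule $I_1,\dots,I_T$, where $T=kn$.

1. Set $W_0=0$.
2. For $t=1,\dots,T$, set $S_t=\mathbb 1\{\langle W_{t-1},Z_{I_t}\rangle\le0\}$ and $W_t=W_{t-1}+S_tZ_{I_t}$.

We consider three schedules, each independent of the data. The *cyclic* schedule repeats $1,\dots,n$. *Reshuffling* uses an independent uniform permutation in each pass. Under *sampling with replacement*, the $I_t$ are i.i.d. uniform.

Let $(W_t')$ denote the run on $n+1$ examples with the same type of schedule, and let $\hat r'$ be the training error on those examples. Put
$$K=B^2+2k(n+1)L .$$
By the usual mistake bound (Lemma A.1), $K$ bounds the expected number of updates in the first $k(n+1)$ steps of either run.

**Proposition 1.** *Let $P\in\mathcal P(B,L)$ with $B\ge1$.*

*(1) Under the cyclic schedule or reshuffling, let $V'$ be the number of distinct examples that cause an update in $k$ passes over $n+1$ examples. Then*
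$$\frac1T\sum_{t=1}^T\mathbb E\,r(W_t)\le\frac{\mathbb E V'}{n}\le\frac Kn .$$

*(2) Under sampling with replacement, for every $1\le t\le T$,*
$$\mathbb E\,r(W_t)\le\mathbb E\,\hat r'(W_t')+\frac{9K}{n}.$$

### 2.2 Related work

Mistake bounds for the Perceptron begin with Novikoff (1962). Mohri and Rostamizadeh (2013) survey the non-separable versions. Their conversion into risk bounds (Littlestone, 1989; Helmbold and Warmuth, 1995; Freund and Schapire, 1999; Cesa-Bianchi et al., 2004) requires a fresh example at every step. For a run to convergence, Hanneke and Kontorovich (2021) proved the optimal high-probability version of the leave-one-out bound of Vapnik and Chervonenkis (1974). Proposition 1 adapts that leave-one-out argument to runs that have not converged.

Sample compression (Graepel et al., 2005) applies after any number of passes, since every iterate is determined by the sequence of updates. It loses a logarithmic factor, leaves the training error of the final vector uncontrolled, and gives no lower bound for the algorithm.

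Multi-pass stochastic gradient descent has been analyzed for convex losses by Hardt et al. (2016), Lin et al. (2016) and Bassily et al. (2020). Vansover-Hager et al. (2025) showed that it can overfit severely in the second pass. Last-iterate bounds include those of Shamir and Zhang (2013) and Attia et al. (2025). These results concern the convex objective being optimized. For the Perceptron, that objective is minimized at $w=0$ and does not bound the classification error.

**Table 1.** Expected error, up to constants and truncation at 1.

| Output | Passes | Data | Error | Reference |
|---|---|---|---|---|
| Vote | one | general | $L+B^2/n$ | Online-to-batch conversion |
| Final | to convergence | separable | $B^2/n$ | Vapnik and Chervonenkis (1974) |
| Vote | $k$, all three schedules | general | $kL+B^2/n$ | Theorem 1 |
| Final | $k$, with replacement | general | $kL+B^2/n+B^2\sqrt{L/T}+B^3/T$ | Theorem 2 |

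Two of our tools have precedents elsewhere. Lemma A.2 is a discrete form of the time-rescaling argument behind the kinetic uncertainty relation (Di Terlizzi and Baiesi, 2019). Lemma C.1(2) is a standard type of estimate for the proximal point method (cf. Güler, 1991).

## 3 The voted Perceptron

**Theorem 1.** *Let $B\ge4$, $L\in[0,1]$ and $1\le k\le n$. Under each of the three schedules,*
$$\sup_{P\in\mathcal P(B,L)}\mathbb E\,r_{\rm vote}\asymp\min\Big\{1,\ kL+\frac{B^2}n\Big\}.$$

Thus extra passes do not change the worst-case rate on separable data. On non-separable data with $nL\ge1$, the error can reach a constant after about $1/L$ passes, and no sooner in order of magnitude.

The upper bound follows from Proposition 1. The lower bound is the next result, which we also need in Section 4.

**Proposition 2.** *Under the conditions of Theorem 1, some $P\in\mathcal P(B,L)$ satisfies $\mathbb E\,r_{\rm vote}\gtrsim\min\{1,kL+B^2/n\}$. Under sampling with replacement, the same holds for $\mathbb E\,r(W_T)$.*

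In the construction, a few noisy examples repeatedly cancel the useful part of each update. The Perceptron then fits the clean training examples one at a time, through coordinates that no other example shares.

## 4 The final weight vector

Throughout this section the examples are sampled with replacement.

### 4.1 Training error

Given the sample, the Perceptron sees i.i.d. draws from the empirical distribution. The mistake bound controls its training error on average over time. We need the training error at the last step.

**Proposition 3.** *Let $Q\in\mathcal P(B,\hat L)$ have finite support, with $B\ge1$, and put $\lambda(w)=Q\{\langle w,Z\rangle\le0\}$. After $T$ i.i.d. draws from $Q$,*
$$\mathbb E\,\lambda(W_T)\lesssim \hat L+B^2\sqrt{\hat L/T}+B^3/T .$$

### 4.2 Test error

**Theorem 2.** *Let $B\ge4$, $L\in[0,1]$ and $1\le k\le n$. Then*
$$\sup_{P\in\mathcal P(B,L)}\mathbb E\,r(W_T)\asymp\min\Big\{1,\ kL+\frac{B^2}{n}+B^2\sqrt{\frac L{kn}}+\frac{B^3}{kn}\Big\}.\tag{1}$$

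The upper bound combines Propositions 1 and 3. To attain its last two terms, we make the Perceptron count rare examples and start a burst of mistakes just before step $T$.

Reusing the sample creates an obstacle. The number of rare examples in the sample is random, so the count advances at an unknown speed. For large $k$, this uncertainty is much greater than the noise of the schedule. Our distribution therefore makes the Perceptron first estimate the number of rare examples and then adjust its target count.

**Proposition 4.** *There is a universal integer $m_0$ with the following property. Let $k,m,\ell$ be positive integers such that*
$$m\ge\max\{k,m_0\},\qquad km\le n/100,\qquad \ell\le\sigma:=n\sqrt{k/m}.$$
*Put $B_1^2=32\ell+200\sqrt k$ and $B_2^2=B_1^2+256km$. Then some $P\in\mathcal P(B_1,8m/n)\cap\mathcal P(B_2,0)$ satisfies $\mathbb E\,r(W_T)\gtrsim\ell/\sigma$.*

### 4.3 Choosing the number of passes

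For $k\ge B$ we have
$$B^2\sqrt{\frac L{kn}}=\frac Bk\sqrt{kL\cdot\frac{B^2}n}\le kL+\frac{B^2}n,\qquad \frac{B^3}{kn}\le\frac{B^2}n .\tag{2}$$
Hence, after $B$ passes, the final vector has the same worst-case rate as the vote. On separable data with $n\ge B^3$, order $B$ passes are necessary and sufficient for the rate $B^2/n$. With noise it can be better to stop earlier.

**Corollary 1.** *Let $B\ge4$, $L\in[0,1]$ and $n\ge B^2$. Then*
$$\min_{1\le k\le n}\ \sup_{P\in\mathcal P(B,L)}\mathbb E\,r(W_{kn})\asymp\min\Big\{1,\ L+\frac{B^2}n+\Big(\frac{B^4L^2}{n}\Big)^{1/3}\Big\}.$$
*This order is attained at $k^*=\lceil\min\{B,(B^4/(nL))^{1/3}\}\rceil$.*

For example, take $L=B^2/n$ and $n\ge B^3$. The one-pass vote has error $O(B^2/n)$. The final vector has worst-case error at least of order $B^{8/3}/n$ for every $k\le n$.

## 5 Conclusion

We have determined the worst-case cost of repeated passes for the voted Perceptron, and for the final vector under sampling with replacement. Overfitting grows linearly in the number of passes. For the final vector, it competes with an error from stopping at a fixed step, which further passes reduce.

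Several questions remain. First, our bounds hold in expectation, and we have not optimized the constants. Second, the lower bounds use a dimension that grows with $n$, and we have not determined the rates in fixed dimension. Third, Theorem 2 does not cover the cyclic schedule or reshuffling.

## Appendix A. Preliminaries

Write $M_t=\sum_{j\le t}S_j$ for the number of updates. A point $z$ is *active* at $w$ if its margin $\langle w,z\rangle$ is nonpositive. For a unit vector $v$, write $w_v=\langle w,v\rangle$.

Dividing all examples by $a>0$ changes no decision of the algorithm. Multiplying $u$ by $a$ then preserves its hinge risk. We therefore state our constructions before normalization.

### A.1 Auxiliary lemmas

**Lemma A.1.** *If $\|u\|\le B$, then $M_t\le B^2+2\sum_{j\le t}(1-\langle u,Z_{I_j}\rangle)_+$.*

*Proof.* An update increases $\|W\|^2$ by at most 1. Hence
$$M_t-\sum_{j\le t}(1-\langle u,Z_{I_j}\rangle)_+\le\langle u,W_t\rangle\le B\sqrt{M_t}\le\frac{B^2+M_t}2.\qquad\square$$

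For the next lemma, let the draws be i.i.d. from a finitely supported $Q$. Then $(W_t)$ is a Markov chain. Let $\Pi$ be its transition operator and $(\mathcal F_t)$ the filtration of the draws. Put $\lambda(w)=Q\{\langle w,Z\rangle\le0\}$ and $\lambda_j=\lambda(W_{j-1})$.

**Lemma A.2.** *Fix $t\ge1$ and define*
$$G=\sum_{j\le t}\mathbb 1\{\lambda_j\le1/2\},\qquad A=\sum_{j\le t:\ \lambda_j\le1/2}\frac{S_j-\lambda_j}{1-\lambda_j}.$$
*Then $G$ is $\mathcal F_{t-1}$-measurable, $\mathbb E(t-G)\le2\mathbb EM_t$ and $\mathbb EA^2\le2\mathbb EM_t$. For every function $f$,*
$$\mathbb E\big[G\{f(W_t)-f(W_{t-1})\}\big]=\mathbb E[Af(W_t)].\tag{A.1}$$

*Proof.* Each $\lambda_j$ is $\mathcal F_{j-1}$-measurable and equals $\mathbb E[S_j\mid\mathcal F_{j-1}]$. We have $t-G\le2\sum_j\lambda_j$. The summands of $A$ are martingale differences with conditional variance at most $2\lambda_j$. This proves the first three claims.

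If $S_j=0$, then $W_j=W_{j-1}$. So on $\{\lambda_j\le1/2\}$,
$$\mathbb E\Big[\frac{1-S_j}{1-\lambda_j}f(W_t)\,\Big|\,\mathcal F_{j-1}\Big]=\Pi^{t-j}f(W_{j-1})=\mathbb E[f(W_{t-1})\mid\mathcal F_{j-1}].$$
Summing over $j$ gives $\mathbb E[(G-A)f(W_t)]=\mathbb E[Gf(W_{t-1})]$, which is (A.1). $\square$

**Lemma A.3.** *Let $X$ be a sum of $\Gamma$ independent geometric variables on $\{1,2,\dots\}$ with parameter $p\le1/2$. If $C\ge1$, $\Gamma\ge16C^2$ and the integer $x$ satisfies $|xp-\Gamma|\le C\sqrt\Gamma$, then*
$$\mathbb P(X=x)\ge\frac{p\,e^{-3C^2}}{4\sqrt\Gamma}.$$

*Proof.* We have $xp/\Gamma\in[3/4,5/4]$ and $\mathbb P(X=x)=(\Gamma/x)\,\mathbb P\{{\rm Bin}(x,p)=\Gamma\}$. By Stirling's bound, the binomial probability is at least $(8\Gamma)^{-1/2}\exp\{-x\,{\rm KL}(\Gamma/x\,\|\,p)\}$. Finally,
$$x\,{\rm KL}(\Gamma/x\,\|\,p)\le\frac{(\Gamma-xp)^2}{xp(1-p)}\le3C^2.\qquad\square$$

### A.2 Proof of Proposition 1

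Let $Z_0\sim P$ be independent of the sample and the schedule.

**Part (1).** In pass $j=0,\dots,k-1$, insert $Z_0$ after the first $s_j$ examples, where $s_j$ is uniform on $\{0,\dots,n\}$. Use one common slot for the cyclic schedule and independent slots for reshuffling. The result is a run of the same type on $n+1$ i.i.d. examples. By symmetry, $Z_0$ causes an update with probability $\mathbb EV'/(n+1)$.

If $Z_0$ causes no update, it is presented exactly at the states $W_{jn+s_j}$ and is inactive at all of them. Given $Z_0$ and the original run, the probability that it causes an update is therefore at least
$$\frac1k\sum_{j=0}^{k-1}\frac1{n+1}\sum_{s=0}^n\mathbb 1\{\langle W_{jn+s},Z_0\rangle\le0\}\ \ge\ \frac{n}{n+1}\cdot\frac1T\sum_{t=1}^T\mathbb 1\{\langle W_t,Z_0\rangle\le0\}.$$
Take expectations. Lemma A.1 gives $\mathbb EV'\le K$.

**Part (2).** Put $e_t=\mathbb E\,r(W_t)$. Apply Lemma A.2 conditionally on the sample, with $f=r\in[0,1]$. Averaging over the sample gives
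$$t(e_t-e_{t-1})\le\sqrt{2K}+2K\le4K\qquad(1\le t\le T).$$
It follows that
$$e_t-e_{t-j}\le 8Kj/t\qquad(0\le j\le t).\tag{A.2}$$
Indeed, for $j\le t/2$ we sum the previous bound, and for $j>t/2$ the right side exceeds 1.

Now run the algorithm with indices uniform on $\{0,\dots,n\}$, and obtain $(W_t)$ by deleting all occurrences of index 0. Let $\zeta$ be the number of zeros among the first $t$ indices. It has mean $t/(n+1)$ and is independent of $Z_0$ and of the run $(W_t)$. If $Z_0$ has caused no update, then $W'_t=W_{t-\zeta}$. By symmetry among the $n+1$ examples,
$$\mathbb E\,e_{t-\zeta}\le\mathbb P(Z_0\text{ causes an update by step }t)+\mathbb P(\langle W_t',Z_0\rangle\le0)\le\frac K{n+1}+\mathbb E\,\hat r'(W_t').$$
By (A.2), $e_t\le\mathbb E\,e_{t-\zeta}+8K/(n+1)$. $\square$

## Appendix B. Proofs for the voted Perceptron

### B.1 Proof of Theorem 1

Markov's inequality gives $r_{\rm vote}\le\frac2T\sum_{t=1}^Tr(W_t)$. For the cyclic schedule and reshuffling, Proposition 1 then gives $\mathbb E\,r_{\rm vote}\le2K/n$.

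Under sampling with replacement, $\sum_{t=1}^T\mathbb E\,\hat r'(W'_t)$ is the expected number of updates in steps $2,\dots,T+1$, so it is at most $K$. Hence $\mathbb E\,r_{\rm vote}\le20K/n$.

Since $K/n\le4kL+B^2/n$, the upper bound follows. The lower bound is Proposition 2. $\square$

### B.2 Proof of Proposition 2

We give one distribution for each term.

**The term $B^2/n$.** Let $d=\min\{\lfloor B^2/10\rfloor,n\}$, and let $e,\xi_1,\dots,\xi_d$ be orthonormal. Give mass $1/(2n)$ to each point $\xi_i-e/(2T)$, and the remaining mass to $e$. The vector $e+2\sum_i\xi_i$ has zero hinge risk. After normalization its squared norm is at most $2(1+4d)\le B^2$.

With probability at least $1/4$, the $i$th point is absent from the sample and the first draw is $e$. Then $w_e\ge1/2$ and $w_{\xi_i}=0$ at every step $t\ge1$, so every iterate misclassifies that point. Both predictors have expected error at least $d/(8n)$.

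**The term $kL$.** Assume $L>0$ and put $s=\lceil nL/6\rceil$. If $ks<10^4$, then $kL\lesssim1/n$ and the first construction suffices. Otherwise let
$$q=\min\Big\{\frac12,\frac{ks}{10^4n}\Big\},\qquad h=\Big\lceil\frac{20n}s\Big\rceil .$$
Take orthonormal $e,g,\xi_1,\dots,\xi_{2n}$. The distribution has three parts:

- the *noisy* point $-2g$, with mass $L/3$;
- the *clean* points $g+2\xi_i$, each with mass $q/(2n)$;
- the point $e$, with the remaining mass.

The vector $e+g$ has hinge risk $L$, and its norm after normalization is $\sqrt{10}\le B$.

By induction, $w_g\in\{-2,-1,0,1\}$ throughout the run. Each clean point causes at most one update, since its margin is at least 2 afterwards. Right after any draw of the noisy point we have $w_g<0$, and this persists until the next clean update. While $w_g<0$, every clean point absent from the sample is misclassified. Those points have total mass at least $q/2$.

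By the Paley–Zygmund inequality, the sample has at least $s$ noisy examples with probability $\gtrsim\min\{1,nL\}$. Condition on their number, assumed to be at least $s$. The number $N_c$ of clean examples then satisfies $\mathbb EN_c\le1.5nq$. Consequently,
$$h/T\le0.0021,\qquad h\,\mathbb EN_c/T\le0.0032 .$$

A fixed window of $h$ steps misses every noisy example with probability at most $(1-s/n)^{h/2}\le e^{-10}$. This is immediate for sampling with replacement. For the other schedules, the window contains a whole pass or at least $h/2$ steps of one pass, and the noisy positions within that pass are uniformly distributed.

If $w_g\ge0$ after step $t\ge h$, then the last $h$ steps contain a clean update or no noisy draw. The expected fraction of steps with $w_g\ge0$ is therefore at most
$$h(1+\mathbb EN_c)/T+e^{-10}<0.006 .$$
With probability at least $0.97$ this fraction is below $1/4$, and then $r_{\rm vote}\ge q/2$.

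Now consider the final vector under sampling with replacement. Let $U_t$ count the clean sample examples whose coordinate $w_{\xi_i}$ is still zero after step $t$. This number is nonincreasing. A clean update at step $t+1$ has conditional probability at most $U_t/n$, with equality when $w_g<0$.

Let $E$ be the event that $w_g<0$ after at least $T/2$ of the first $T-h$ steps. We have shown that $\mathbb P(E)\ge0.97$. Since there are at most $N_c$ clean updates,
$$\frac T{2n}\,\mathbb E[U_{T-h}\mathbb 1_E]\le\mathbb EN_c .$$
The probability that $E$ holds and a clean update occurs in the last $h$ steps is thus at most $2h\,\mathbb EN_c/T\le0.007$. Those steps contain a noisy draw except with probability $e^{-10}$. Hence $r(W_T)\ge q/2$ with probability at least $0.9$.

Removing the conditioning, both expected errors are $\gtrsim\min\{1,nL\}\cdot\min\{1,ks/n\}$. If $nL\ge1$, this is $\gtrsim\min\{1,kL\}$. If $nL<1$, then $s=1$ and it equals $kL$, because $k\le n$. $\square$

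## Appendix C. Proofs for the final weight vector

### C.1 Proof of Proposition 3

We use the notation of Lemma A.2. Let $u$ be a comparator for $Q$, and define
$$F(w)=\mathbb E_Q(-\langle w,Z\rangle)_+,\qquad \mu(w)=\mathbb E_Q[Z\,\mathbb 1\{\langle w,Z\rangle\le0\}].$$
The function $F$ is convex and minimized at 0, and $-\mu(w)\in\partial F(w)$. Let $\Phi(w)=\arg\min_v\{F(v)+\|v-w\|^2/2\}$ be its proximal map. This map is nonexpansive, fixes 0, and satisfies $w-\Phi(w)\in\partial F(\Phi(w))$. Put
$$d_t(w)=\|\Phi^t(w)-w\|,\qquad \mathcal M_t(w)=\mathbb E_wM_t=\sum_{j=0}^{t-1}\Pi^j\lambda(w),$$
where $\mathbb E_w$ refers to the chain started at $w$. Each $d_t$ is 2-Lipschitz and vanishes at 0.

**Lemma C.1.** *For all $w$ and all integers $t,H\ge1$:*

1. $\mathbb E_w\|W_t-\Phi^t(w)\|^2\le\mathcal M_t(w)$;
2. $d_H(\Phi^t(w))\le(H/t)\,d_t(w)$;
3. $\mathcal M_t(w)\le2t\hat L+B^2+2Bd_t(w)$.

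*Proof.* Write $x_j=\Phi^j(w)$ and $g_j=x_{j-1}-x_j\in\partial F(x_j)$.

(1) Let $y=W_{j-1}-x_j$. Monotonicity of $\partial F$ gives $\langle y,\mu(W_{j-1})\rangle\le-\langle y,g_j\rangle$. Therefore
$$\mathbb E[\|W_j-x_j\|^2\mid\mathcal F_{j-1}]\le\|y\|^2-2\langle y,g_j\rangle+\lambda_j\le\|W_{j-1}-x_{j-1}\|^2+\lambda_j .$$
Take expectations and sum over $j$.

(2) The norms $\|g_j\|$ are nonincreasing, and $F(x_{j-1})-F(x_j)\ge\|g_j\|^2$. For $j\le t$,
$$\|x_{j-1}-x_t\|^2-\|x_j-x_t\|^2\ge\|g_j\|^2+2\{F(x_j)-F(x_t)\}\ge\{1+2(t-j)\}\|g_t\|^2 .$$
Summing gives $d_t(w)\ge t\|g_t\|$. Also $d_H(x_t)\le H\|g_t\|$.

(3) Since $\langle u,\mu(v)\rangle\ge\lambda(v)-\hat L$ for every $v$, part (1) gives
$$\mathcal M_t(w)\le t\hat L+B\,\mathbb E_w\|W_t-w\|\le t\hat L+Bd_t(w)+B\sqrt{\mathcal M_t(w)}.$$
Bound the last term by $(B^2+\mathcal M_t(w))/2$. $\square$

**Lemma C.2.** *For the chain started at 0 and all integers $t,H\ge1$,*
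$$\|\mathcal M_H(W_t)\|_{L^2}\le26H\hat L+83B^2 .$$

*Proof.* Let $D_H=\max_{j\le t}\|d_H(W_j)\|_{L^2}$. For $j\ge4H$, Lemma C.1(2) gives
$$d_H(W_j)\le\tfrac14d_{4H}(W_{j-4H})+2\|W_j-\Phi^{4H}(W_{j-4H})\| .$$
For $j<4H$ we use $d_H(W_j)\le2\|W_j\|$. Applying parts (1) and (3) in both cases,
$$D_H\le\tfrac14D_{4H}+2\sqrt{8H\hat L+B^2+2BD_{4H}}\le\tfrac38D_{4H}+6\sqrt{H\hat L}+18B .$$
The last step uses $2\sqrt{2BD}\le16B+D/8$. Since $D_H\le2t$ for every $H$, iterating yields $D_H\le24\sqrt{H\hat L}+29B$. Insert this in Lemma C.1(3) and use $2B\sqrt{H\hat L}\le B^2+H\hat L$. $\square$

*Proof of Proposition 3.* Put $t=T+1$ and $\hat K=B^2+2t\hat L\ge\mathbb EM_t$. If $\sqrt{2\hat K}>t$, then $2B^2/t+4\hat L>1$ and the claim is trivial. Otherwise let $H=\lceil t/\sqrt{2\hat K}\rceil\le2t/\sqrt{2\hat K}$, and define
$$f=\sum_{j=0}^{H-1}(1-j/H)\,\Pi^j\lambda .$$
Then $0\le f\le\mathcal M_H$ and $f-\Pi f=\lambda-\Pi\mathcal M_H/H$. As $G$ is $\mathcal F_T$-measurable, (A.1) gives
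$$\mathbb E[G\lambda(W_T)]=\frac1H\mathbb E[G\,\mathcal M_H(W_t)]-\mathbb E[Af(W_t)]\le2\sqrt{2\hat K}\,\|\mathcal M_H(W_t)\|_{L^2}.$$
Moreover, $t\,\mathbb E\lambda(W_T)\le\mathbb E[G\lambda(W_T)]+2\hat K$. By Lemma C.2,
$$\mathbb E\lambda(W_T)\le104\hat L+\frac{166B^2\sqrt{2\hat K}}{t}+\frac{2\hat K}t\lesssim\hat L+B^2\sqrt{\frac{\hat L}T}+\frac{B^3}T.\qquad\square$$

### C.2 Proof of Proposition 4

**Parameters.** Define
$$\Delta=\sqrt{m/k},\qquad J=\lceil20\sqrt k\rceil,\qquad\rho=\lceil n\sqrt k/4\rceil,\qquad\pi=1-(1-1/n)^\rho,$$
$$t_1=\rho+10\pi m,\qquad R=\Big\lceil\frac{t_1}{n/m+10}\Big\rceil,\qquad\kappa=\frac{T-t_1}{n+10m},\qquad\Lambda=1+\frac\kappa\pi,$$
$$\theta_j=\pi m-10\sqrt m+j\Delta\quad(0\le j\le J),\qquad\alpha=\frac1{2\sqrt{km}},\qquad\beta=\frac1{4\sqrt\ell}.$$
Choose $\eta\in(0,1)$ so that no $\Lambda\theta_j+\eta$ is an integer. For large $m_0$, the hypotheses imply
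$$\pi\ge\tfrac15,\quad \tfrac k4\le\kappa\le k,\quad k\sqrt m\le\sigma\le n,\quad R\le m\sqrt k,\quad\theta_0\ge1,\quad\Lambda\theta_J+1\le3km .$$

**The distribution.** Take orthonormal vectors $e,x,y,x',y',b,f,f_*,f_1,\dots,f_J$ and $\xi_1,\dots,\xi_{100n^2}$. Let $\delta>0$ be sufficiently small in terms of all the other parameters.

| Point | Vector | Mass |
|---|---|---|
| timer tick | $x'-\delta e$ | $m/n$ |
| timer reset | $-x'+\alpha y'+\delta e$ | $1/10$ |
| switch | $f+\delta^2\{(R-\frac12)e-y'/\alpha\}$ | $1/10$ |
| main tick $i$ | $x+\delta^{3/2}\xi_i-\delta^3(e/2+Tf)$ | $m/n$ in total, uniform in $i$ |
| main reset | $-x+\alpha y+\delta e$ | $1/10$ |
| marker $j$, for $1\le j\le J$ | $f_j+\delta^3\{(\lceil\theta_j\rceil-\frac12)e-y/\alpha+Tf\}$ | $1/(10J)$ each |
| trigger | $f_*+b/2+\delta^4\{(\Lambda\theta_0+\eta)e+\Lambda\Delta\sum_jf_j-y/\alpha\}$ | $1/10$ |
| two burst points | $\pm b+\beta e$ | $1/10$ each |
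| anchor | $e$ | $3/10-2m/n$ |

All the points have norm at most $\sqrt2$. Let $u_0=e/\beta+2(f+f_*+\sum_jf_j)$.

- The vector $u_0-2(x+x')$ has margin at least 1 except on the ticks, where its hinge loss is at most 4.
- The vector $u_0+2(x+x')+(4/\alpha)(y+y')$ has margin at least 1 everywhere.

After normalization, their squared norms are $32\ell+8J+32\le B_1^2$ and $32\ell+8J+32+256km\le B_2^2$. So $P$ lies in both classes.

**The dynamics.** Say that a point *fires* when it causes an update. Suppose the first draw is the anchor, and consider a time before the trigger fires. Let $c'$ and $c$ count the updates by the timer reset and the main reset. Let $\nu_i$ count those by main tick $i$, and let $\chi$ indicate whether the switch has fired.

Induction over the at most $T$ updates gives the following coordinates, together with the rules listed below:
$$w_e=1+O(\delta),\quad w_x,w_{x'}\in\{0,1\},\quad w_{y'}=\alpha c'+O(\delta^2),\quad w_y=\alpha c+O(\delta^3),$$
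$$w_f=\chi+O(\delta^3),\quad w_{f_j}\in\{0,1\},\quad w_{\xi_i}=\delta^{3/2}\nu_i,\quad w_{f_*}=w_b=0 .$$
The constants here may depend on every parameter except $\delta$. Reading off the leading term of each margin gives these rules.

- The timer tick is active exactly when $w_{x'}=0$. Its reset is active exactly when $w_{x'}=1$ and $c'<4km$.
- Main tick $i$ has margin $w_x+\delta^3\{\nu_i-\frac12-T\chi+O(\delta)\}$. It is active exactly when $w_x=0$ and either $\nu_i=0$ or $\chi=1$. Its reset is active exactly when $w_x=1$ and $c<4km$.
- The switch and each marker fire at most once. Before firing, the switch is active exactly when $c'\ge R$, and marker $j$ exactly when $c\ge\theta_j$ and $\chi=0$.
- If $j$ markers have fired, the trigger is active exactly when $c>\Lambda\theta_j+\eta$.
- The anchor and the burst points are inactive.

Once the trigger fires, $w_b=\pm\frac12$ from then on, and neither the trigger nor the anchor fires again. During the next $\ell$ steps,
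$$0<\beta w_e\le\beta+\ell\beta^2+O(\delta)<\tfrac12,$$
so exactly one burst point has negative margin. Therefore
$$r(W_T)\ge1/10\quad\text{if the trigger fires at a step in }(T-\ell,T].\tag{C.1}$$

**Typical samples.** Let $N$ and $N'$ be the numbers of main ticks and timer ticks in the sample. Call the sample *typical* if:

- $|N-m|\le10\sqrt m$ and $|N'-m|\le10\sqrt m$;
- the $N$ main ticks are distinct;
- the two resets, the switch, the trigger and the anchor have frequencies within $10/\sqrt n$ of their masses;
- every marker has frequency at least $1/(20J)$.

By Chebyshev's inequality and a union bound, the first three conditions fail with total probability below $0.1$. The last fails with probability at most $40J^2/n=O(1/m)$. So the sample is typical with probability at least $1/2$.

Fix a typical sample and condition on the first draw being the anchor, which has probability at least $1/10$. From now on all constants are universal. We write $Y=O_P(a)$ if, for each $\varepsilon>0$, some $C$ depending only on $\varepsilon$ satisfies $\mathbb P(|Y|>Ca)\le\varepsilon$. We analyze the rules above with the trigger disabled. This process agrees with the real one until the trigger fires.

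**Step 1: the time of the switch.** Let $\tau$ be the step at which the switch fires. Then $\tau-1$ is a sum of independent geometric waits: $R$ with mean $n/N'$, and $R+1$ with mean $10+O(n^{-1/2})$. Hence
$$|\mathbb E\tau-t_1|\lesssim\frac{Rn}{m^{3/2}}+\frac R{\sqrt n}+\frac nm\lesssim\sigma,\qquad{\rm Var}(\tau)\lesssim\frac{Rn^2}{m^2}\lesssim\sigma^2 .$$
Thus $\tau=t_1+O_P(\sigma)$.

**Step 2: the estimate of $N$.** In this step also disable the switch, which changes nothing before $\tau$. Call a step after the first *ready* if it begins with $w_x=0$. The indices drawn at ready steps are i.i.d. uniform.

Let $U(a)$ be the number of distinct main ticks drawn in the first $a$ ready steps. Its $N$ indicator summands are negatively correlated, so
$$\mathbb EU(\rho)=\pi N,\qquad{\rm Var}\,U(\rho)\le Ne^{-\sqrt k/4}\lesssim\Delta^2 .$$
For fixed $C$, using $\sigma\le n$, the expected increase of $U$ between $\rho-C\sigma$ and $\rho+C\sigma$ is at most a constant depending on $C$ times
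$$\frac{\sigma m}{n}e^{-\sqrt k/4}=\Delta\,k\,e^{-\sqrt k/4}\lesssim\Delta .$$

Each main tick that fires is followed by a geometric wait for its reset, with mean $10+O(n^{-1/2})$. The $\rho$th ready step therefore occurs at time $t_1+O_P(\sqrt m)$. The counter $c$ is monotone and differs from the current value of $U$ by at most 1. It follows that $c=\pi N+O_P(\Delta)$ at any, possibly random, time of the form $t_1+O_P(\sigma)$.

Once active, a marker fires after a geometric wait with mean at most $20J$. The longest of these waits is $O_P(J^2)=O_P(\sigma)$. By time $\tau$, every marker with $\theta_j\le\pi N-O_P(\Delta)$ has therefore fired, and none with $\theta_j>\pi N+O_P(\Delta)$ has fired.

Let $j^*$ be the number of fired markers and $c^*$ the value of $c$ at time $\tau$. Since $\pi N\in[\theta_0,\theta_J]$,
$$\theta_{j^*}=\pi N+O_P(\Delta),\qquad c^*=\pi N+O_P(\Delta).\tag{C.2}$$
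In particular, $c^*=\pi m+O_P(\sqrt m)$, whereas $\Lambda\theta_0\ge\frac54(\pi m-10\sqrt m)$. So the probability that the trigger is active by time $\tau$ tends to zero as $m_0$ grows.

**Step 3: the time of the trigger.** After $\tau$ no marker fires, and all $N$ main ticks are active at each ready step. Let $\Gamma$ be the number of further main ticks needed to activate the trigger. By (C.2) and $\Lambda\le6k$,
$$\Gamma=\Lambda\theta_{j^*}-c^*+O(1)=\kappa N+O_P(\sqrt{km}).$$
The counter does not saturate before then, since $\Lambda\theta_J+1\le3km$.

The trigger fires at time $\tau+X+Y$. Here $X$ is the sum of the $\Gamma$ waits for a main tick, each geometric with parameter $p=N/n$. The variable $Y$ is the sum of the waits for the resets and for the trigger itself. Given the history up to $\tau$, the variables $X$ and $Y$ are independent. Moreover,
$$\Gamma/p=\kappa n+O_P(\sigma),\qquad Y=10\kappa m+O_P(k\sqrt m)=10\kappa m+O_P(\sigma).$$
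Since $t_1+\kappa(n+10m)=T$, Step 1 gives
$$T-\tau-Y-\Gamma/p=O_P(\sigma).$$

Choose a large universal $C$, and then a large $m_0$. With probability at least $1/2$, all of the following hold:

- the trigger is inactive up to time $\tau$;
- $km/5\le\Gamma\le3km$;
- $|T-\tau-Y-\Gamma/p|\le C\sigma$.

On this event, each of the $\ell\le\sigma$ integers $v\in(T-\tau-Y-\ell,\,T-\tau-Y]$ satisfies $|vp-\Gamma|\le(C+1)\sigma p\lesssim\sqrt\Gamma$. For large $m_0$, Lemma A.3 shows that $X=v$ has conditional probability $\gtrsim p/\sqrt\Gamma\gtrsim1/\sigma$. The trigger thus fires in $(T-\ell,T]$ with probability $\gtrsim\ell/\sigma$. Now apply (C.1). $\square$

### C.3 Proof of Theorem 2

**Upper bound.** Let $u$ be a comparator for $P$, and let $\hat L$ be its empirical hinge loss on $n+1$ examples. Apply Proposition 3 to that empirical distribution. Since $\mathbb E\hat L\le L$, Jensen's inequality gives
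$$\mathbb E\,\hat r'(W'_T)\lesssim L+B^2\sqrt{L/T}+B^3/T .$$
Proposition 1(2) then gives the upper bound in (1).

**Lower bound.** Put $K_0=\max\{B^2,TL\}$. The last two terms of (1) sum to at most $2B^2\sqrt{K_0}/T$. Let $m=\lfloor K_0/(1000k)\rfloor$. Proposition 2 already gives the full lower bound in each of these cases:

- $kL+B^2/n\ge1$;
- $B<100$, where the last two terms are $\lesssim L+1/n$;
- $k>B$, by (2);
- $m<\max\{k,m_0\}$, where $K_0\lesssim k^2$ and so $B^2\sqrt{K_0}/T\lesssim B^2/n$.

In the remaining case $K_0\le n$, so Proposition 4 applies with this $m$ and $\ell=\lfloor\min\{B^2/100,\sigma\}\rfloor$. Because $k\le B$ and $B\ge100$, we have $B_1^2\le0.52B^2$. If $K_0=B^2$, then $B_2\le B$. If $K_0=TL$, then $8m/n\le L$. Either way $P\in\mathcal P(B,L)$. Since $\sigma=T/\sqrt{km}\asymp T/\sqrt{K_0}$,
$$\mathbb E\,r(W_T)\gtrsim\frac\ell\sigma\gtrsim\min\Big\{1,\frac{B^2\sqrt{K_0}}T\Big\}.$$
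Together with Proposition 2, this proves (1). $\square$

### C.4 Proof of Corollary 1

For every $k$, the weighted arithmetic–geometric mean inequality gives
$$kL+B^2\sqrt{L/(kn)}\ge(B^4L^2/n)^{1/3}.$$
With $kL\ge L$ and Theorem 2, this proves the lower bound.

For the upper bound, the case $L=0$ follows from (2). Otherwise let $k_0=(B^4/(nL))^{1/3}$, so that $k_0L=(B^4L^2/n)^{1/3}$ and $k^*L\le L+k_0L$. If $k_0>B$, apply (2). If $k_0\le B$, then $k^*\ge k_0$ and
$$B^2\sqrt{\frac L{k_0n}}=k_0L,\qquad\frac{B^3}{k_0n}=\frac{k_0^2L}B\le k_0L .$$
In both cases, (1) at $k^*$ has the stated order. $\square$
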